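# Varying Coefficient Tensor Regression with Gaussian Design and Stationary Factors: One Pilot Interval Closes the Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study varying coefficient regression on a partitioned tensor covariate of order $D\ge3$ and block side $p$. The design is standard Gaussian and the index is uniform on $[0,T]$. Each block of the coefficient has fixed CP rank, and its factors move with the index in a stationary way. We let $p,T\to\infty$, with $T$ at most polynomial in $p$ and $n/(pT)\to\rho$. A unit interval then holds $O(p)$ subjects, while known efficient methods need order $p^{D/2}$ to estimate a single tensor. For Gaussian factors, and all but countably many $\rho$, we find the exact limiting Bayes risk. We prove that a linear-time algorithm attains this risk up to any fixed tolerance, given a sufficiently accurate pilot estimate on one interval whose length does not depend on $p$ or $T$. If the effect is concentrated on few voxels in that interval, the pilot can be computed from the sample, and the same constant is also a minimax lower bound.

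**Keywords:** Bayes risk, Spatial coupling, Statistical–computational gap, Tensor decomposition, Varying-coefficient model

**Mathematics Subject Classification (2020):** 62G08, 62C10, 62C20

## 1 Introduction

An image covariate usually has many more entries than a study has subjects, so tensor regression relies on low rank (Zhou et al., 2013). A tensor of order $D$, side $p$ and bounded rank is determined by $O(p)$ Gaussian measurements (Mu et al., 2014). Known polynomial-time estimators need order $p^{D/2}$ of them (Han et al., 2022), and a low-degree lower bound indicates that this gap is intrinsic (Luo and Zhang, 2024).

Varying coefficient models (Hastie and Tibshirani, 1993) let an effect change with an index such as age. The article *Varying Coefficient Tensor Regression*, cited below as VCTR, brings them to images. It partitions the covariate, extracts CP scores from each block, and smooths their coefficients over age. Its theory treats the scores as a fixed number of observed covariates. It therefore leaves open how many subjects are needed to learn a spatial pattern that itself changes with age, and whether a feasible algorithm can manage with that number. Related work on smoothly indexed matrices and tensors gives error bounds up to constants (Chen et al., 2024; Li et al., 2025; Huang et al., 2026). Exact risks are known for static tensors observed in Gaussian noise (Lesieur et al., 2017; Barbier et al., 2017). In that setting, side information lets message passing start (Richard and Montanari, 2014), but it may still stop at a suboptimal fixed point.

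A moving pattern seems to make matters worse, because the $p^{D/2}$ barrier appears again at every age. We show that it has to be crossed only once. For Gaussian design, fixed rank, stationary factors and all but countably many $\rho$, we prove the following.

1. From a pilot on one interval of fixed length, a linear-time algorithm comes within any tolerance of an explicit error $\Delta^*(\rho)$, uniformly over a polynomially long range of ages (Theorem 1).
2. For Gaussian factors, $\Delta^*(\rho)$ is the limiting Bayes risk, with or without the pilot (Theorem 2). Unlimited computation does not improve even the constant.
3. The pilot can be computed if the effect begins in a small region, or if one age interval is oversampled (Theorem 3).

The mechanism is threshold saturation. It is known from codes and sensing matrices that are designed to be spatially coupled (Kudekar et al., 2011; Donoho et al., 2013). Here the design has no coupling, and the continuity of the factors supplies it. We borrow the idea of shifting a monotone profile from Donoho et al. (2013) and Yedla et al. (2014). The idea of proving optimality by integrating an algorithm's error comes from Méasson et al. (2008) and Barbier et al. (2016).

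Two obstacles need new arguments. First, the coupling acts through a nonlinear, nonlocal smoothing operator. Lemma 1 gives an exact shift identity for it. Second, the algorithm reuses data over polynomially many rounds. General guarantees for message passing cover about logarithmically many (Reeves, 2025), and longer runs have required model-specific analysis (Li et al., 2023). We pass subspaces instead of estimates, in the spirit of tensor Krylov methods (Savas and Eldén, 2013). Using Gaussian conditioning (Bolthausen, 2014; Reeves, 2025), Lemma 3 shows that these subspaces contain what a fresh sample would have produced. Errors then do not accumulate.

Section 2 gives the model and the algorithm, and Section 3 constructs pilots. Section 4 states the theory, and Section 5 works out an example. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations and Preliminaries

Calligraphic letters denote tensors, $\circ$ is the outer product, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The mode-$d$ unfolding of $\mathcal Y$ is $\mathrm{mat}_d(\mathcal Y)$. If $\mathcal V$ is a tensor on the modes other than $d$, put $\mathcal Y[\mathcal V]=\mathrm{mat}_d(\mathcal Y)\mathrm{vec}(\mathcal V)\in\mathbb R^p$.

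For subspaces $L=(L_1,\dots,L_D)$ of $\mathbb R^p$, write $\otimes L$ for their tensor product and $\otimes^{-d}L$ for the product without $L_d$. The map $P_L$ projects each mode $e$ onto $L_e$, and $P_L^{-d}$ does so for $e\ne d$ only. Inequalities between vectors are coordinatewise.

### 2.2 Tensor partition model with moving factors

Fix $D\ge3$ and $R,S\ge1$. As in VCTR, the covariate $\mathcal X_i$ consists of $S$ disjoint blocks $\mathcal X_i^{(s)}\in\mathbb R^{p\times\cdots\times p}$. We observe $\mathcal D_n=\{(y_i,\mathcal X_i,t_i):i\le n\}$, where

$$y_i=\langle\mathcal X_i,\mathcal A(t_i)\rangle+\epsilon_i,\qquad \mathcal A^{(s)}(t)=\sum_{r=1}^R a_{rs}\,\mathbf u_{rs1}(t)\circ\cdots\circ\mathbf u_{rsD}(t).\tag{1}$$

The weights $a_{rs}>0$ are fixed, and we abbreviate $(r,s,d)$ to $\nu$. Unlike VCTR, we place the low rank on the coefficient, and we omit one-way covariates. The index ranges over $[0,T]$ and the factors change on a unit scale, so $1/T$ plays the role of a bandwidth. The loss is

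$$\mathrm{Risk}(\hat{\mathcal A})=\frac1T\int_0^T\mathrm E\|\hat{\mathcal A}(t)-\mathcal A(t)\|^2dt,$$

which is the excess prediction error under the design below.

### 2.3 Estimating the coefficient function

The tuning constants are positive integers $\ell$, $k$ and $1/h$. Cut $[0,T]$ into bins $J_j$ of width $h$ and midpoint $\bar t_j$. In each bin, reserve $4k\ell+1$ batches of $n_0=\lceil p^{3/4}\rceil$ subjects. The other $N_j$ subjects form its *working sample*. A *batch average* is the mean of $y_i\mathcal X_i$ over a batch. If some bin has too few subjects, output zero.

Every step below is carried out in every block, and we suppress $s$. Only the subject space $U_{j0}$ is shared between blocks. Write $U_j=(U_{j1},\dots,U_{jD})$, and likewise $V_j$.

**Algorithm 1** (Subspace sweep)

**Initialize** $U_{jd}=\{0\}$. Let $W_{jd}$ be the pilot subspace of Section 3 if $J_j\subset[0,\ell]$, and $\{0\}$ otherwise.

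**For** $m=\ell,\dots,T-\ell$, call the bins in $[m-\ell,m+\ell]$ active and repeat the following round $k$ times.

1. *Pool.* Set $L_d=\sum_{j\text{ active}}W_{jd}$.
2. *Compress.* In each active bin, take two unused batch averages $\check{\mathcal A},\check{\mathcal A}'$ and form
$$\mathbf H_e=\sum_{d\ne e}\mathrm{mat}_e(P_L^{-d}\check{\mathcal A})\,\mathrm{mat}_e(P_L^{-d}\check{\mathcal A}')^\top,\qquad e=1,\dots,D.$$
Let $V_{je}\subset L_e$ be spanned by the $\min(R,\operatorname{rank}\mathbf H_e)$ leading left singular vectors of $\mathbf H_e$. Replace $U_{je}$ by $U_{je}+V_{je}$.
3. *Reuse.* In each active bin, use the whole working sample. Let $U_{j0}\subset\mathbb R^{N_j}$ be spanned by $(y_i)_i$ and the score vectors $(\langle\mathcal X_i,\mathcal B\rangle)_i$, $\mathcal B\in\otimes U_j$, of all blocks. Set
$$W_{jd}=U_{jd}+\mathrm{span}\Big\{\sum_ig_i\mathcal X_i[\mathcal V]:\mathbf g\in U_{j0},\ \mathcal V\in\otimes^{-d}U_j\Big\}.$$

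**Output** $\hat{\mathcal A}(t)=P_{U_j}\check{\mathcal A}$ for $t\in J_j$, where $\check{\mathcal A}$ is an unused batch average.

**Remark 1** A bin is active in at most $2k\ell$ rounds, so all these subspaces have bounded dimension. With exact linear algebra the cost is $O(np^D)$ operations, which is linear in the size of the data. The constant depends on the tuning and is large.

**Remark 2** The weights, the noise level and the smoothness of the factors enter only through the choice of tuning constants. No Onsager correction is computed.

## 3 Pilot construction

A *$\theta$-pilot* assigns a subspace of dimension at most $R$ to each block $s$, mode $d$ and bin $J_j\subset[0,\ell]$. With probability tending to one, every $\mathbf u_{rsd}(\bar t_j)$ must lie within distance $\theta$ of its subspace. Given the factors and the $t_i$, the pilot must be independent of the subjects used by Algorithm 1. We use two constructions.

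*Focal onset.* Remove $\lceil p/\log p\rceil$ subjects from each bin in $[0,\ell]$ and average their $y_i\mathcal X_i$. Keep the $k_*=\lfloor p/\log^3p\rfloor$ entries of largest magnitude. In each block, take the $R$ leading left singular vectors of each unfolding.

*Oversampling.* At each $\bar t_j\le\ell$, recruit two extra batches of $\lceil p^{D/2}\log p\rceil$ subjects, with averages $\check{\mathcal A},\check{\mathcal A}'$. In each block, take the $R$ leading left singular vectors of $\mathrm{mat}_d(\check{\mathcal A})\mathrm{mat}_d(\check{\mathcal A}')^\top$.

## 4 Asymptotic theory

We use the following conditions.

(C1) The $t_i$ are uniform on $[0,T]$, the entries of $\mathcal X_i$ are $N(0,1)$, and $\epsilon_i\sim N(0,\sigma^2)$ with fixed $\sigma>0$. All are independent of each other and of the factors. The integers $p,T$ tend to infinity, $T\le p^{O(1)}$, and $n/(pT)\to\rho\in(0,\infty)$.

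(C2) For each $\nu$, $K_\nu(t)=(2\pi)^{-1}\int e^{\mathrm i\omega t}f_\nu(\omega)d\omega$ for a fixed, even, bounded $f_\nu\ge0$. Also $K_\nu(0)=1$ and $1-K_\nu(t)=O(|t|^\alpha)$ for some $\alpha>0$.

(C3) The factors are deterministic measurable curves such that, for all indices and all $t,t'\in[0,T]$,
$$\big|\langle\mathbf u_{rsd}(t),\mathbf u_{r'sd}(t')\rangle-1\{r=r'\}K_{rsd}(t-t')\big|\le1/\log p.$$

(C4) The coordinates of all the $\sqrt p\,\mathbf u_\nu$ are independent centered Gaussian processes, with covariance $K_\nu(t-t')$.

Condition (C2) includes Matérn and squared exponential kernels. Conditions (C3) and (C4) are alternatives. Under (C4), the inequality in (C3) holds with probability tending to one. This follows from Bernstein's inequality on a polynomially fine grid and Kolmogorov's continuity bound between grid points.

Define

$$\phi_\nu(\gamma)=\frac1{2\pi}\int\frac{\gamma f_\nu(\omega)^2}{1+\gamma f_\nu(\omega)}d\omega,\qquad\Psi_\nu(q)=\int_0^q\phi_\nu^{-1}(x)dx.$$

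Here $\phi_\nu$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. For $\mathbf q\in[0,1]^{RSD}$ put

$$\Delta(\mathbf q)=\sum_{r,s}a_{rs}^2\Big(1-\prod_dq_{rsd}\Big),\qquad F_\rho(\mathbf q)=\rho\log\Big\{1+\frac{\Delta(\mathbf q)}{\sigma^2}\Big\}+\sum_\nu\Psi_\nu(q_\nu).\tag{2}$$

Let $\mathbf q^*$ be a minimizer of $F_\rho$ with the smallest coordinate sum, and set

$$F^*(\rho)=F_\rho(\mathbf q^*),\qquad\Delta^*(\rho)=\Delta(\mathbf q^*).$$

The function $F^*$ is concave, vanishes at zero, and has supergradient $\log(1+\Delta^*/\sigma^2)$. Call $\rho$ *regular* if $F^*$ is differentiable there. All but countably many $\rho$ are regular. The function $\Delta^*$ is nonincreasing, and it is continuous at regular points.

### 4.1 Asymptotic properties of the estimator and the optimal risk

**Theorem 1** *Suppose that (C1), (C2) and either (C3) or (C4) hold. Let $\rho$ be regular and $\eta>0$. For all sufficiently large constants $k,\ell$ there is $\theta>0$ such that, for every fixed $h\le\theta$, Algorithm 1 started from a $\theta$-pilot satisfies*

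$$\mathrm P\Big\{\sup_{t\le T-\ell}\|\hat{\mathcal A}(t)-\mathcal A(t)\|^2\le\Delta^*(\rho)+\eta\Big\}\to1,\qquad\limsup\mathrm{Risk}(\hat{\mathcal A})\le\Delta^*(\rho)+\eta.$$

**Theorem 2** *Suppose that (C1), (C2) and (C4) hold. The mutual information between the factors and the data satisfies $I(\mathbf u;\mathcal D_n)/(pT)\to F^*(\rho)/2$. If $\rho$ is regular, then*

$$\inf_{\hat{\mathcal A}}\mathrm{Risk}(\hat{\mathcal A})\to\Delta^*(\rho),$$

*where the infimum is over all estimators. The limit is the same if the estimator is also given the exact factors at any fixed finite set of index values.*

Because $D\ge3$, the uninformative point $\mathbf q=\mathbf 0$ is a local minimum of $F_\rho$ for every $\rho$. Theorem 1 says that the sweep nevertheless reaches the error of the global minimum. It does so even at ages where the factors have lost all correlation with the pilot.

### 4.2 Asymptotic properties without a supplied pilot

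Let $\mathfrak F(\ell,\theta)$ be the class of curves satisfying (C3) for which each $\mathcal A(t)$ with $t\le\ell$ is within $\theta$ of a tensor with at most $p/\log^3p$ nonzero entries. The positions of these entries are unknown. No sparsity is assumed after age $\ell$.

**Theorem 3** *Suppose that (C1) and (C2) hold. Let $\rho$ be regular and $\eta>0$.*

*(i) For all fixed $\ell,\theta>0$, $\liminf\inf_{\hat{\mathcal A}}\sup_{\mathfrak F(\ell,\theta)}\mathrm{Risk}(\hat{\mathcal A})\ge\Delta^*(\rho)$. If $\ell$ is large enough, and $\theta$ is then small enough, an estimator computed from $\mathcal D_n$ alone in $O(np^D)$ operations satisfies*
$$\limsup\sup_{\mathfrak F(\ell,\theta)}\mathrm{Risk}(\hat{\mathcal A})\le\Delta^*(\rho)+\eta.$$

*(ii) Under (C4), one can add $O(p^{D/2}\log p)$ subjects at finitely many fixed ages so that a linear-time estimator has $\limsup\mathrm{Risk}\le\Delta^*(\rho)+\eta$. The Bayes risk of the enlarged sample still tends to $\Delta^*(\rho)$.*

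In (i), $T$ may grow arbitrarily slowly, so $n$ may be nearly linear in $p$. In (ii), the extra subjects are a vanishing fraction of the study once $T\gg p^{D/2-1}\log p$.

Stationarity is used only for the exact constant.

**Proposition 1** *Suppose that (C1) holds, that the $R$ factors of each block and mode are orthonormal at every $t$, and that $\|\mathbf u_\nu(t)-\mathbf u_\nu(t')\|\le|t-t'|^\alpha$ for a fixed $\alpha>0$. For every $\eta>0$ there are $\rho_0$, $\theta$ and tuning constants such that, if $\rho\ge\rho_0$, Algorithm 1 started from a $\theta$-pilot has $\sup_{t\le T-1}\|\hat{\mathcal A}(t)-\mathcal A(t)\|^2\le\eta$ with probability tending to one.*

The next statement adapts the calculation of Luo and Zhang (2024). It is evidence that some pilot is needed. It is not a lower bound against all polynomial-time algorithms.

**Proposition 2** *Assume (C2), (C4) and the sampling model of (C1), with any $n\ge p$. Let $\mathrm Q$ be the law of the data after the $\mathcal X_i$ are replaced by independent copies. If $nM^{D/2-1}=o(p^{D/2})$, then $|\mathrm Eg-\mathrm E_{\mathrm Q}g|=o(1)(\mathrm E_{\mathrm Q}g^2)^{1/2}$ uniformly over polynomials $g$ of degree at most $M$ in the $\mathcal X_i$. The coefficients of $g$ may depend on all the $(y_i,t_i)$.*

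## 5 An example with an explicit threshold

Take $R=S=1$, $a_{11}=1$ and Gaussian factors with $K_\nu(t)=e^{-|t|}$. Then $\phi(\gamma)=1-(1+2\gamma)^{-1/2}$ and $\Psi(q)=q^2/\{2(1-q)\}$. Since $\Psi(e^x)$ is convex, the minimum of (2) is attained at equal coordinates. Comparing with $F_\rho(\mathbf 0)$ gives the threshold

$$\rho_c=\inf_{0<q<1}\frac{Dq^2}{2(1-q)\log\{(1+\sigma^2)/(1+\sigma^2-q^D)\}}.$$

For $\rho<\rho_c$, no estimator asymptotically improves on the zero estimator. For $\rho>\rho_c$, Algorithm 1 with a pilot does. When $D=3$, taking $q=1/2$ shows that $\rho_c\le6(1+\sigma^2)$.

## 6 Appendix: Proof of asymptotic theory

### 6.1 The deterministic recursion

Fix $\nu$ and suppress it. Let $\kappa\in L^2(\mathbb R)$ have Fourier transform $\sqrt f$, and put $\kappa_t=\kappa(\cdot-t)$. Then $\langle\kappa_t,\kappa_{t'}\rangle=K(t-t')$ and

$$\int\langle\kappa_t,g\rangle^2dt\le\|f\|_\infty\|g\|^2.\tag{3}$$

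For bounded measurable $\gamma\ge0$ define

$$\Sigma_\gamma g=\int\gamma(x)\langle\kappa_x,g\rangle\kappa_xdx,\qquad C_\gamma(t,t')=\langle\kappa_t,(I+\Sigma_\gamma)^{-1}\kappa_{t'}\rangle,\qquad\mathsf q[\gamma](t)=1-C_\gamma(t,t).$$

Thus $C_\gamma$ is the posterior covariance of a Gaussian process with covariance $K$ that is observed in white noise of precision $\gamma(\cdot)$. The resolvent identity reads

$$C_\gamma(t,t')-C_{\tilde\gamma}(t,t')=\int C_\gamma(t,x)\{\tilde\gamma(x)-\gamma(x)\}C_{\tilde\gamma}(x,t')dx.\tag{4}$$

We record three properties.

(P1) The map $\mathsf q$ is monotone, commutes with translations, and equals $\phi$ on constants.

(P2) We have $|C_\gamma|\le1$ and $\int C_\gamma(t,x)^2dx\le\|f\|_\infty$. The kernel $C_\gamma$ is uniformly continuous, with a modulus that does not depend on $\gamma$.

(P3) Bounded pointwise convergence of $\gamma$ implies locally uniform convergence of $\mathsf q[\gamma]$. Indeed, $\Sigma_\gamma$ and its resolvent converge strongly, and (P2) gives equicontinuity.

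**Lemma 1** *Let $\gamma\ge0$ be bounded and nonincreasing, with limits $\gamma_\pm$ at $\pm\infty$. Then $q=\mathsf q[\gamma]$ is nonincreasing and continuously differentiable, its limits are $q_\pm=\phi(\gamma_\pm)$, and*
$$\int\gamma\,dq=\Psi(q_+)-\Psi(q_-).$$

**Proof of Lemma 1:** Monotonicity and the limits follow from (P1) and (P3). For $\mu\in[0,1]$ write $q_\mu=\mathsf q[\mu\gamma]$ and $C=C_{\mu\gamma}$. By translation and (4),

$$q_\mu(t+b)-q_\mu(t)=\mu\int C(t,x)C(t+b,x+b)\{\gamma(x+b)-\gamma(x)\}dx.$$

Divide by $b$ and let $b\to0$, using (P2) and the finiteness of the measure $d\gamma$. Also apply (4) to two nearby values of $\mu$. We obtain

$$\dot q_\mu(t)=\mu\int C(t,x)^2d\gamma(x),\qquad\partial_\mu q_\mu(x)=\int C(t,x)^2\gamma(t)dt.$$

Fubini's theorem and integration by parts now give

$$\frac d{d\mu}\Big\{\mu\int q_\mu d\gamma\Big\}=\int q_\mu d\gamma+\int\gamma\,dq_\mu=\gamma_+\phi(\mu\gamma_+)-\gamma_-\phi(\mu\gamma_-).$$

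Hence $\int q\,d\gamma=\int_{\gamma_-}^{\gamma_+}\phi$. Integrate by parts once more and use

$$\Psi(\phi(x))=x\phi(x)-\int_0^x\phi.\tag{5}$$

This proves the lemma. ∎

For Theorem 2 we need an extra parameter $\lambda\ge0$. Put $F_{\rho,\lambda}(\mathbf q)=F_\rho(\mathbf q)-\lambda\sum_\nu q_\nu$ and

$$\Gamma^{\rho,\lambda}_{rsd}(\mathbf q)=\lambda+\frac{\rho a_{rs}^2\prod_{e\ne d}q_{rse}}{\sigma^2+\Delta(\mathbf q)}.$$

The map $\Gamma=\Gamma^{\rho,\lambda}$ is bounded and nondecreasing in $\mathbf q$, and $\partial_\nu F_{\rho,\lambda}=\phi_\nu^{-1}(q_\nu)-\Gamma_\nu(\mathbf q)$. Let $\mathbf q^*=\mathbf q^*(\rho,\lambda)$ be a minimizer with the smallest coordinate sum, and let $\boldsymbol\gamma^*=\Gamma(\mathbf q^*)$. The derivative is nonpositive at $q_\nu=0$ and tends to infinity as $q_\nu\to1$. Therefore $q^*_\nu=\phi_\nu(\gamma_\nu^*)$ for all $\nu$. From now on $\mathsf q$ acts coordinatewise.

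**Lemma 2** *Fix $\rho,\lambda\ge0$ and $\beta\in(0,1)$. For $\ell,b>0$ define*

$$\boldsymbol\gamma^0=\boldsymbol\gamma^*1_{[-\ell,0]},\qquad\mathbf q^i=(\mathsf q[\boldsymbol\gamma^i]-b)_+,\qquad\boldsymbol\gamma^{i+1}=\boldsymbol\gamma^0+\Gamma(\mathbf q^i)1_{(0,\ell]}.$$

*There are $k_0$, $\ell_0$ and $b>0$ such that $\mathbf q^{k_0}\ge(1-\beta)\mathbf q^*$ on $[0,1]$ for all $\ell\ge\ell_0$.*

**Proof of Lemma 2:** First take $\ell=\infty$ and $b=0$. By induction, the $\boldsymbol\gamma^i$ are nonincreasing in $t$, nondecreasing in $i$, and at most $\boldsymbol\gamma^*$. Let $\boldsymbol\gamma$ be their limit and $\mathbf q=\mathsf q[\boldsymbol\gamma]\le\mathbf q^*$. By (P3), $\boldsymbol\gamma=\Gamma(\mathbf q)$ for $t>0$. For $t\le0$ we have $\boldsymbol\gamma=\boldsymbol\gamma^*\ge\Gamma(\mathbf q)$. Also $\mathbf q(-\infty)=\mathbf q^*$. Lemma 1 gives

$$F_{\rho,\lambda}(\mathbf q(+\infty))-F_{\rho,\lambda}(\mathbf q^*)=\sum_\nu\int\{\gamma_\nu-\Gamma_\nu(\mathbf q)\}\,dq_\nu\le0.$$

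So $\mathbf q(+\infty)\le\mathbf q^*$ is also a minimizer. The choice of $\mathbf q^*$ forces equality, and monotonicity gives $\mathbf q\equiv\mathbf q^*$.

By (P3), $\mathbf q^{k_0}\ge(1-\beta/2)\mathbf q^*$ on $[0,1]$ for some $k_0$. By (P3) and induction, the $k_0$-th iterate for general $(\ell,b)$ converges to this one, uniformly on $[0,1]$, as $\ell\to\infty$ and $b\to0$. This proves the claim where $q_\nu^*>0$. In the other coordinates it is trivial. ∎

### 6.2 Reuse and compression of the sample

In Sections 6.2 and 6.3 we condition on factors satisfying (C3) and on the $t_i$. By Chernoff's bound, we may assume that $N_j=\rho hp\{1+o(1)\}$ uniformly in $j$. Write $Y=O_*(c)$ if every moment of $\|Y\|/c$ is bounded uniformly in $p$. With probability tending to one, polynomially many $O_*(p^{-1/4})$ terms are uniformly $o(1)$.

Put $\delta=\max_\nu\sup_{|t|\le h}\{1-K_\nu(t)\}^{1/4}$, so that $\mathcal A(t)$ varies by $O(\delta^2)$ within a bin. Constants in $O(\cdot)$ do not depend on $h$, $k$ or the tolerance $\xi$ introduced below. Terms $o(1)$ and $O_*$ may depend on all tuning constants.

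When $\lambda>0$, we allow the auxiliary observation $\mathbf Z^\lambda$ given by

$$d\mathbf Z_\nu(t)=\sqrt{\lambda p}\,\mathbf u_\nu(t)dt+d\mathbf B_\nu(t),\qquad0\le t\le T,\tag{6}$$

with independent standard Brownian motions $\mathbf B_\nu$. Step 1 then also adds to $L_d$ the increments of the $\mathbf Z_{rsd}$ over the active bins. The case $\lambda=0$ is Algorithm 1.

**Lemma 3** *With probability tending to one, the following holds after every round, in every active bin $j$, with uniform $o(1)$ terms. Let $\mathcal B$ have bounded norm and have each block in the corresponding space $\otimes U_j$. It may depend on the data. With sums over the working sample, put*

$$\bar{\mathcal A}_j=N_j^{-1}\sum_i\mathcal A(t_i),\qquad\tau=\sigma^2+N_j^{-1}\sum_i\|\mathcal A(t_i)-\mathcal B\|^2.$$

*For each block and mode $d$ there is a linear map $\zeta_j:\otimes^{-d}U_j\to\mathbb R^p$ such that, for $\|\mathcal V\|,\|\mathcal V'\|\le1$,*

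$$\mathrm{dist}\big(\bar{\mathcal A}_j[\mathcal V]+\zeta_j(\mathcal V),W_{jd}\big)=o(1),\qquad\langle\zeta_j(\mathcal V),\zeta_j(\mathcal V')\rangle=\frac\tau{\rho h}\langle\mathcal V,\mathcal V'\rangle+o(1).$$

*Moreover, $\zeta_j(\mathcal V)$ has inner product $o(1)$ with the corresponding vectors of other bins from any round, with the factors at all midpoints, and with the Brownian increments over bins divided by $\sqrt p$.*

**Proof of Lemma 3:** *Step 1: queries.* Stack the $N=N_j$ working covariates of a bin into a standard Gaussian array $\tilde{\mathcal X}$, with one row per subject. A query is a linear isometry $Q$ into the space of such arrays. Its answer is $Q^\top\tilde{\mathcal X}$. Keep orthonormal bases of $U_{j0},\dots,U_{jD}$, extending them as the spaces grow. The algorithm can be run with two kinds of queries.

A *row query* maps $\mathbf x\in\mathbb R^N$ to the array with rows $x_i\mathcal E_i$, where $\|\mathcal E_i\|=1$. The first has $\mathcal E_i=\mathcal A(t_i)/\|\mathcal A(t_i)\|$. Its answer and the errors $\epsilon_i$ determine the responses. Each new product basis tensor of a space $\otimes U_j$ gives another row query. Its $\mathcal E_i$ is obtained by Gram–Schmidt against the earlier tensors of row $i$, with any orthogonal unit tensor used in the degenerate case. These answers determine $U_{j0}$.

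A *fibre query* of type $(s,d)$ maps $\mathbf x\in\mathbb R^p$ to $\mathbf g\circ\mathbf b_1\circ\cdots\circ\mathbf x\circ\cdots\circ\mathbf b_D$ in block $s$, with $\mathbf x$ in mode $d$. We make one for each new choice of basis vectors $\mathbf g$ of $U_{j0}$ and $\mathbf b_e$ of $U_{je}$, $e\ne d$. These answers determine $W_{jd}$.

Each bin receives boundedly many queries, and distinct queries satisfy

$$\|Q^\top Q'\|\le1\quad\text{in Frobenius norm}.\tag{7}$$

Indeed, two row queries are orthogonal. So are two fibre queries of the same type or in different blocks. For fibre queries in different modes of one block, $Q^\top Q'$ has rank at most one. For a row query and a fibre query, row $i$ of $Q^\top Q'$ has norm at most $|g_i|$.

*Step 2: conditioning.* List the queries of all bins in time order as $Q_1,Q_2,\dots$. Let $\Pi_l$ project onto the ranges of the earlier maps $\bar Q_{l'}$ of the same bin. Define $\bar Q_l$ as the isometric polar factor of $(I-\Pi_l)Q_l$, extended on the kernel so that its range is orthogonal to $\Pi_l$. There is room for this, because only $O(p)$ dimensions have been used.

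If $s_i\le1$ are the singular values of $(I-\Pi_l)Q_l$, then $\sum(1-s_i)^2\le\sum(1-s_i^2)=\|\Pi_lQ_l\|^2$. Hence, by (7),

$$\|\bar Q_l-Q_l\|\le2\|\Pi_lQ_l\|\le2\sum_{l'}\big(1+\|\bar Q_{l'}-Q_{l'}\|\big),$$

where the sum is over earlier queries of the same bin. So $\|\bar Q_l-Q_l\|$ is bounded independently of $p$ and $T$.

Let $\mathcal F_0$ contain the errors, the reserved batches, the pilot and (6). Put $\mathbf z_l=\bar Q_l^\top\tilde{\mathcal X}$ and $\mathcal F_l=\sigma(\mathcal F_{l-1},\mathbf z_l)$. The range of $Q_l$ lies in the sum of the ranges of $\bar Q_1,\dots,\bar Q_l$, so its answer is $\mathcal F_l$-measurable. Thus $Q_{l+1}$ and $\bar Q_{l+1}$ are $\mathcal F_l$-measurable. The $\bar Q_l$ have orthogonal ranges, so each $\mathbf z_l$ is standard normal given $\mathcal F_{l-1}$. To make the list deterministic, fill unused positions with $Q_l=\bar Q_l=0$ and an independent Gaussian $\mathbf z_l$.

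In particular, $(\bar Q_l-Q_l)\mathbf z_l=O_*(1)$. The projection of $\tilde{\mathcal X}$ onto everything queried so far in its bin is therefore

$$\sum_l\bar Q_l\mathbf z_l=\mathcal G+\sum_{s,d}\mathcal G^{sd}+O_*(1).\tag{8}$$

Here $\mathcal G$ is the sum of $Q_l\mathbf z_l$ over row queries, and $\mathcal G^{sd}$ is the sum over fibre queries of type $(s,d)$. The subject mode of $\mathcal G^{sd}$ lies in $U_{j0}$, and its mode $e\ne d$ lies in $U_{je}$.

*Step 3: row moments.* The rows of $\mathcal G$ are $\mathcal G_i=\sum_lz_{li}\mathcal E_{li}$. For row queries $l\le l'$, consider

$$N^{-1}\sum_i(z_{li}z_{l'i}-1\{l=l'\})\,\mathcal E_{li}\circ\mathcal E_{l'i}.$$

Given $\mathcal F_{l'-1}$ the summands are independent and centered. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the average is $O_*(p^{-1/2})$. The same argument applies to sums involving $y_i=\langle\mathcal G_i,\mathcal A(t_i)\rangle+\epsilon_i$, which depends on the first row query only. Since $\mathcal B$ lies in the span of the $\mathcal E_{li}$ for every $i$, we get, uniformly in $\mathcal B$ and up to $O_*(p^{-1/2})$,

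$$\frac1N\sum_i\langle\mathcal G_i,\mathcal B\rangle\mathcal G_i=\mathcal B,\qquad\frac1N\sum_iy_i\mathcal G_i=\bar{\mathcal A}_j,\qquad\frac1N\sum_iy_i^2=\sigma^2+\frac1N\sum_i\|\mathcal A(t_i)\|^2.$$

*Step 4: removing the dependence.* Contract (8) with $\mathcal B$. The left side gives a score vector, which lies in $U_{j0}$. So does the contribution of each $\mathcal G^{sd}$. Hence some $\mathbf g\in U_{j0}$ is within $O_*(1)$ of $(y_i-\langle\mathcal G_i,\mathcal B\rangle)_i$. Since $\|\mathcal G\|=O_*(\sqrt N)$, Step 3 gives

$$\frac1N\sum_ig_i\mathcal G_i=\bar{\mathcal A}_j-\mathcal B+O_*(p^{-1/2}),\qquad\frac{\|\mathbf g\|^2}N=\tau+O_*(p^{-1/2}).$$

Now contract block $s$ of (8) with $\mathbf g\circ\mathcal V/N$. The left side gives a vector of $W_{jd}$. The terms $\mathcal G^{se}$ with $e\ne d$ give vectors of $U_{jd}\subset W_{jd}$, and $\mathcal B[\mathcal V]$ also lies in $U_{jd}$. Up to $O_*(p^{-1/2})$, what remains is $\bar{\mathcal A}_j[\mathcal V]+\zeta_j(\mathcal V)$, where

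$$\zeta_j(\mathcal V)=N^{-1}\sum_l\langle\Omega_l,\mathbf g\circ\mathcal V\rangle\mathbf z_l.$$

The sum is over fibre queries of type $(s,d)$, and the $\Omega_l$ are the corresponding orthonormal basis of $U_{j0}\otimes(\otimes^{-d}U_j)$.

Over the fibre queries of all bins, the vectors $\mathbf z_l/\sqrt p$ are independent $N(0,\mathbf I/p)$ and independent of $\mathcal F_0$. Up to $O_*(p^{-1/2})$, they are therefore orthonormal, and orthogonal to the factors and to the scaled Brownian increments. Finally, $p\|\mathbf g\|^2/N^2=\tau/(\rho h)+o(1)$. ∎

**Lemma 4** *With probability tending to one, in every round, active bin and block, $\mathcal A=\mathcal A(\bar t_j)$ satisfies $P_{V_j}\mathcal A=P_L\mathcal A+O(\delta)$ and $P_{V_j}^{-d}\mathcal A=P_L^{-d}\mathcal A+O(\delta)$ for all $d$.*

**Proof of Lemma 4:** Let $\mathbf H_e^*$ be $\mathbf H_e$ with both batch averages replaced by $\mathcal A$. It is positive semidefinite with rank at most $R$.

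The two batches are independent of each other and of $L$. Let $\mathcal N$ be a centered batch average and $\mathcal V$ a basis tensor of $\otimes^{-d}L$. Then $\mathcal N[\mathcal V]=O_*(\sqrt{p/n_0})$, and its inner product with an independent unit vector is $O_*(n_0^{-1/2})$. In a basis of $L_e$, each entry of $\mathbf H_e$ is a sum of boundedly many terms $\langle\check{\mathcal A}[\mathcal V],\check{\mathcal A}'[\mathcal V']\rangle$. The noise thus changes $\mathbf H_e$ by $O_*(\sqrt p/n_0)=O_*(p^{-1/4})$. The batch means are within $O(\delta^2)$ of $\mathcal A$, so $\|\mathbf H_e-\mathbf H_e^*\|_{\rm op}=O(\delta^2)$.

With $P$ the projection onto $V_{je}$, Weyl's inequality gives

$$\sum_{d\ne e}\|(I-P)\mathrm{mat}_e(P_L^{-d}\mathcal A)\|^2=\mathrm{tr}\{(I-P)\mathbf H_e^*\}\le2R\|\mathbf H_e-\mathbf H_e^*\|_{\rm op}=O(\delta^2).$$

Replacing $L_e$ by $V_{je}$ one mode at a time proves both claims. ∎

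### 6.3 Asymptotics of the estimator

Fix a small $\xi>0$. In a given block, let $\mathbf U_d(t)$ have columns $\mathbf u_{rd}(t)$. Say that a pool has *level* $\mathbf q$ at bin $j$ if, in every block and mode, some $p\times R$ matrix $\mathbf V_d$ with columns $\mathbf v_{rd}\in L_d$ satisfies two conditions:

- $\mathbf V_d^\top\mathbf V_d\preceq\mathrm{diag}(q_{1d},\dots,q_{Rd})$;
- $\mathbf V_d^\top\mathbf U_d(\bar t_j)$ has diagonal $(q_{1d},\dots,q_{Rd})$ and off-diagonal entries of size at most $\xi$.

A bin is *charged with* $\mathbf q$ once it has been active in a round whose pool had level $\mathbf q$ there. Every bin counts as charged with $\mathbf 0$. Shrinking columns shows that any nonnegative vector below a level is a level.

We use the following rescaling rule. Suppose that in every block and mode some $\hat{\mathbf U}$ with columns in $L_d$ satisfies

$$\|\hat{\mathbf U}^\top\mathbf U_d(\bar t_j)-\mathrm{diag}(\tilde q_{rd})\|_{\rm op}\le\xi,\qquad\hat{\mathbf U}^\top\hat{\mathbf U}\preceq\mathrm{diag}(\tilde q_{rd})+\xi\mathbf I.\tag{9}$$

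Then $\mathbf q=(\tilde{\mathbf q}-3\xi)_+$ is a level. To see this, multiply column $r$ by $q_{rd}/\langle\hat{\mathbf u}_r,\mathbf u_{rd}\rangle\le1$, or by zero if $q_{rd}=0$, and use $(\tilde q-3\xi)(\tilde q+\xi)\le(\tilde q-\xi)^2$.

**Lemma 5** *Fix $\ell$. Let $\xi$ be small enough, and then let $h$ be small enough. With probability tending to one, the following hold in all rounds.*

*(a) If bin $j$ is charged with $\mathbf q$, then $\|\mathcal A(\bar t_j)-P_{U_j}\mathcal A(\bar t_j)\|^2\le\Delta(\mathbf q)+O(\xi^2+\delta)$.*

*(b) Suppose that each active bin $j$ is charged with $\mathbf q_j$ when a round begins. Let $\boldsymbol\gamma$ equal $\Gamma^{\rho,\lambda}(\mathbf q_j)$ on active $J_j$ and zero elsewhere. Then the pool has level $(\mathsf q[\boldsymbol\gamma](\bar t_j)-3\xi)_+$ at every active bin $j$.*

**Proof of Lemma 5:** For a charged bin, take $L$, $V_j$ and $\mathbf v_{rd}$ from the round that charged it. Write $\mathcal A=\mathcal A(\bar t_j)$.

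(a) Let $\mathcal B^0$ have blocks $\sum_ra_r\mathbf v_{r1}\circ\cdots\circ\mathbf v_{rD}$, and put $x=\sum_{r,s}a_{rs}^2\prod_dq_{rsd}$. Then $\langle\mathcal A,\mathcal B^0\rangle=x+O(\xi^D)$. The Schur product theorem gives $\|\mathcal B^0\|^2\le x$. Thus $\|\mathcal A-P_L\mathcal A\|^2\le\Delta(\mathbf q)+O(\xi^2)+o(1)$. By Lemma 4, the claimed bound holds for $P_{V_j}\mathcal A$, and hence for $P_{U_j}\mathcal A$.

(b) Fix a block and a mode $d$. Let $\gamma_{jr}$ be the corresponding coordinates of $\Gamma^{\rho,\lambda}(\mathbf q_j)$, and put $\tau_j=\sigma^2+\Delta(\mathbf q_j)$. Apply Lemma 3 with $\mathcal B=P_{V_j}\mathcal A$. By the proof of (a), $\tau\le\tau_j+O(\xi^2+\delta)$.

Let $\mathcal V_r$ be the outer product, over $e\ne d$, of the projections of $\mathbf v_{re}$ onto $V_{je}$, and let $\pi_r=\prod_{e\ne d}q_{j,re}$. By the Schur product theorem, the Gram matrix of the $\mathcal V_r$ is at most $\mathrm{diag}(\pi_r)$. By Lemma 4,

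$$\bar{\mathcal A}_j[\mathcal V_r]=a_r\pi_r\mathbf u_{rd}(\bar t_j)+O(\xi^{D-1}+\delta).$$

Since $D\ge3$, the error is $O(\xi^2+\delta)$. After the first active round of a bin, its space $W_{jd}$ only grows. So the current pool contains, up to $o(1)$, the vector

$$\mathbf w_{jr}=\frac{\rho a_r}{\tau_j}\{\bar{\mathcal A}_j[\mathcal V_r]+\zeta_j(\mathcal V_r)\}+\frac1h\sqrt{\frac\lambda p}\int_{J_j}d\mathbf Z_{rd}=\gamma_{jr}\mathbf u_{rd}(\bar t_j)+\mathbf n_{jr}+O(\xi^2+\delta).$$

If $\mathbf q_j=\mathbf 0$, the term in braces is taken to be zero. The vector $\mathbf n_{jr}$ collects the $\zeta_j$ term and the Brownian term. By Lemma 3, the Gram matrix of $(\mathbf n_{jr})_r$ is at most

$$h^{-1}\{\mathrm{diag}(\gamma_{jr})+O(\xi^2+\delta)\mathbf I\}.$$

These vectors have inner products $o(1)$ with those of other bins and with the factors at midpoints.

Let $t$ be an active midpoint. Write $\gamma_r$ for the relevant coordinate of $\boldsymbol\gamma$, $K_r$ for its kernel, and $C_r=C_{\gamma_r}$. Put

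$$\hat{\mathbf u}_r=\sum_jc_{jr}\mathbf w_{jr},\qquad c_{jr}=\int_{J_j}C_r(t,x)dx.$$

We have $\sum_j|c_{jr}|\le2\ell$ and $c_{jr}^2/h\le\int_{J_j}C_r(t,x)^2dx$. Write compositions of kernels as products. Condition (C3) gives, up to $O(\xi^2+\delta)$,

$$\hat{\mathbf U}^\top\mathbf U_d(t)=\mathrm{diag}\{(C_r\gamma_rK_r)(t,t)\},\qquad\hat{\mathbf U}^\top\hat{\mathbf U}\preceq\mathrm{diag}\{(C_r\gamma_rK_r\gamma_rC_r+C_r\gamma_rC_r)(t,t)\}.$$

By (4), $C\gamma K=K\gamma C=K-C$. Both diagonals therefore equal $\mathsf q[\gamma_r](t)$. Choose $\xi$, and then $h$, so that the error $O(\xi^2+\delta)$ is at most $\xi$. Then (9) holds. ∎

The tolerance $\xi$ is the same before and after a round. This is why the number of rounds may grow.

**Lemma 6** *Let $0\le\rho'<\rho$ and $\lambda\ge0$. For small $\beta>0$ put $\mathbf q^\circ=(1-\beta)\mathbf q^*(\rho',\lambda)$. Take $k,\ell$ large, then $\xi$ small, and then $h,\theta$ small. Starting from a $\theta$-pilot, all bins in $[0,T-\ell+1]$ become charged with $\mathbf q^\circ$, with probability tending to one.*

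**Proof of Lemma 6:** Use the objects of Lemma 2 at $(\rho',\lambda)$. Since $\rho>\rho'$, we have $\Gamma^{\rho,\lambda}(\mathbf q^\circ)\ge\boldsymbol\gamma^*$ for small $\beta$. Take $k\ge k_0+2$, $\ell\ge\ell_0$ and $3\xi\le\min(b/2,\beta)$. By (P2), for small $h$ every function $\mathsf q[\gamma]$ varies by at most $b/2$ within a bin.

Projecting the factors onto the pilot subspaces gives (9) with $\tilde{\mathbf q}=\mathbf 1$. So the first round charges all bins of $[0,\ell]$ with $\mathbf q^\circ$.

Suppose that, during stage $m$, the bins of $[m-\ell,m]$ are charged with $\mathbf q^\circ$. After $i+1$ further rounds, each bin of $[m,m+\ell]$ is charged with a vector that dominates $\mathbf q^i(\cdot-m)$ on that bin. This follows by induction from Lemma 5(b) and (P1), because the profile $\boldsymbol\gamma$ there dominates $\boldsymbol\gamma^i(\cdot-m)$. Taking $i=k_0$ charges $[m,m+1]$ with $\mathbf q^\circ$. Induction on $m$ finishes the proof. ∎

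**Proof of Theorem 1:** Take $\lambda=0$ and any $\rho'<\rho$. The last batch is independent of the bounded-dimensional spaces $U_j$, so $\hat{\mathcal A}(t)=P_{U_j}\mathcal A(\bar t_j)+O(\delta^2)$ on $J_j$. With $\beta,\xi,h$ small, Lemmas 5(a) and 6 give

$$\sup_{t\le T-\ell}\|\hat{\mathcal A}(t)-\mathcal A(t)\|^2\le\Delta^*(\rho')+\eta/2$$

with probability tending to one. Under either (C3) or (C4), $\hat{\mathcal A}(t)$ and $\mathcal A(t)$ have bounded fourth moments. So the failure event and the interval $[T-\ell,T]$ contribute $o(1)$ to the risk, and

$$\limsup\mathrm{Risk}(\hat{\mathcal A})\le\Delta^*(\rho')+\eta/2.\tag{10}$$

This step does not need $\rho$ to be regular. If it is regular, choose $\rho'$ with $\Delta^*(\rho')\le\Delta^*(\rho)+\eta/2$. ∎

**Proof of Proposition 1:** Lemmas 3 and 4 use only the rank, size and oscillation of $\mathcal A$, so they hold with $\delta=h^{\alpha/2}$. Take $\ell=1$ and $k=2/h$.

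Suppose that bin $j$ is active and the pool is within $\theta$ of all factors at $\bar t_j$. Their projections $\mathbf v_{re}$ onto the pool satisfy $\langle\mathbf v_{re},\mathbf u_{r'e}\rangle=1\{r=r'\}+O(\theta^2)$. Lemma 4, and Lemma 3 with $\mathcal B=0$, then give a vector of $W_{jd}$ within $O(\theta^2+\delta+(\rho h)^{-1/2})$ of $\mathbf u_{rd}(\bar t_{j+1})$. The constant does not depend on $\rho$. Choose $\theta$, then $h$, then $\rho_0$ so that this distance is at most $\theta$. The property now advances by one bin per round within the active window, and the output has error $O(\theta+\delta)$. ∎

### 6.4 Asymptotics of the optimal risk

**Proof of Theorem 2:** Let $\mathbf w$ denote the factors at a fixed set of $J$ ages. Let $\mathrm{MMSE}_m(\mathbf w)$ be the Bayes risk given $(\mathcal D_m,\mathbf w)$, and $\mathrm{MMSE}_m$ the Bayes risk given $\mathcal D_m$. Both are nonincreasing in $m$.

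*Step 1: the pilot carries little information.* Write $\mathbf u=\mathbf u'+\mathbf u''$ with $\mathbf u''=\mathrm E(\mathbf u\mid\mathbf w)$. Then $\mathbf u'$ is independent of $\mathbf w$. The quantity $\mathrm E\|\mathbf u''_\nu(t)\|^2$ is the squared norm of the projection of $\kappa_t$ onto the span of $J$ translates. By (3), its integral is at most $J\|f_\nu\|_\infty$.

Let $\mathcal A'$ be the coefficient built from $\mathbf u'$. By independence of the factors, $\mathrm E\|\mathcal A(t)-\mathcal A'(t)\|^2=O(\sum_\nu\mathrm E\|\mathbf u_\nu''(t)\|^2)$. Bounding information by the Kullback–Leibler divergence from the model with factors $\mathbf u'$ gives, for $m=O(pT)$,

$$I(\mathbf w;\mathcal D_m)\le I(\mathbf w;\mathcal D_m\mid\mathbf u')\le\frac m{2\sigma^2T}\int_0^T\mathrm E\|\mathcal A(t)-\mathcal A'(t)\|^2dt=O(p).\tag{11}$$

The same argument gives $I(\mathbf w;\mathbf Z^\lambda)=O(p)$. So conditioning on $\mathbf w$ changes $I(\mathbf u;\mathcal D_m)$ and $I(\mathbf u;\mathbf Z^\lambda)$ by $o(pT)$. On the other hand, a suitable $\mathbf w$ provides an exact pilot for any finite list of tuning constants.

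*Step 2: upper bound on the information.* The best predictor of $y_{m+1}$ from $(\mathcal X_{m+1},t_{m+1},\mathcal D_m,\mathbf w)$ has mean squared error $\sigma^2+\mathrm{MMSE}_m(\mathbf w)$. The Gaussian law maximizes entropy for a given variance, so

$$I(\mathbf u;\mathcal D_{m+1}\mid\mathbf w)-I(\mathbf u;\mathcal D_m\mid\mathbf w)\le\tfrac12\log\{1+\mathrm{MMSE}_m(\mathbf w)/\sigma^2\}.\tag{12}$$

Fix $\eta>0$ and a finite grid $0=\rho_0<\rho_1<\cdots$ of $[0,\rho]$. By (10), one choice of $\mathbf w$ gives $\mathrm{MMSE}_m(\mathbf w)\le\Delta^*(\rho_{i-1})+\eta$ for all $i\ge1$, $m\ge\rho_ipT$ and large $p$. Also $\mathrm{MMSE}_m(\mathbf w)\le\Delta(\mathbf 0)$ always. Sum (12) and pass to the limit. Then refine the grid and let $\eta\to0$. Since $\Delta^*$ is monotone,

$$\limsup\frac{2I(\mathbf u;\mathcal D_n)}{pT}\le\int_0^\rho\log\{1+\Delta^*(x)/\sigma^2\}dx=F^*(\rho).$$

*Step 3: lower bound on the information.* Let $\rho'<\rho$ and $0\le\lambda'<\lambda$. The observation $\mathbf Z^\lambda$ is equivalent to two observations of the form (6), with independent noises and strengths $\lambda'$ and $\lambda-\lambda'$.

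Run the sweep with the first. By Lemma 6, the sum of the pools in which a bin $J_j\subset[0,T-\ell]$ was active contains a vector at squared distance at most $1-q_\nu^\circ+o(1)$ from $\mathbf u_\nu(\bar t_j)$. This space has bounded dimension. Project onto it the increment of the second observation over $J_j$, divided by $h\sqrt{(\lambda-\lambda')p}$. The projected noise is $O_*(p^{-1/2})$. Treating exceptional events as in (10), we find for a suitable $\mathbf w$ that

$$\limsup\frac1T\int_0^T\mathrm E\|\mathbf u_\nu(t)-\mathrm E\{\mathbf u_\nu(t)\mid\mathcal D_n,\mathbf Z^\lambda,\mathbf w\}\|^2dt\le1-q_\nu^*(\rho',\lambda')+\eta.\tag{13}$$

Given $\mathbf Z^\lambda$ alone, the error at $t$ is $1-\mathsf q[\lambda1_{[0,T]}](t)\ge1-\phi_\nu(\lambda)$.

We use the identity of Guo et al. (2005). If $dZ=\sqrt\lambda\,x\,dt+dB$, where $x$ is independent of $B$ and has finite expected energy, then
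$$\frac d{d\lambda}I(x;Z)=\frac12\int\mathrm E\|x(t)-\mathrm E\{x(t)\mid Z\}\|^2dt.$$
Vector signals reduce to scalar ones by concatenation. For $\Lambda>0$, conditional independence of $\mathcal D_n$ and $\mathbf Z^\Lambda$ given $\mathbf u$ yields

$$I(\mathbf u;\mathcal D_n)\ge I(\mathbf Z^\Lambda;\mathcal D_n\mid\mathbf w)=I(\mathbf u;\mathbf Z^\Lambda)-I(\mathbf u;\mathbf Z^\Lambda\mid\mathcal D_n,\mathbf w)-O(p).$$

Apply the identity to both terms, and apply (13) on a finite grid of $[0,\Lambda]$. The function $-\sum_\nu q_\nu^*(\rho',\lambda)$ is a supergradient of the concave function $\lambda\mapsto\min F_{\rho',\lambda}$, so it is monotone. Refining the grid and letting $\eta\to0$ gives

$$\liminf\frac{2I(\mathbf u;\mathcal D_n)}{pT}\ge\sum_\nu\int_0^\Lambda\{q_\nu^*(\rho',\lambda)-\phi_\nu(\lambda)\}d\lambda=F^*(\rho')-\min F_{\rho',\Lambda}-\sum_\nu\int_0^\Lambda\phi_\nu.$$

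Evaluate $F_{\rho',\Lambda}$ at $\boldsymbol\phi(\Lambda)=(\phi_\nu(\Lambda))_\nu$ and use (5). The right side is at least

$$F^*(\rho')-\rho'\log\{1+\Delta(\boldsymbol\phi(\Lambda))/\sigma^2\}.$$

Let $\Lambda\to\infty$ and then $\rho'\uparrow\rho$. Together with Step 2, this proves the information limit for every $\rho$.

*Step 4: lower bound on the risk.* Fix any $\mathbf w$ and $\rho''>\rho$. Sum (12) from $n$ to $\rho''pT$ and use the information limit at both ends. This gives

$$\liminf\log\{1+\mathrm{MMSE}_n(\mathbf w)/\sigma^2\}\ge\frac{F^*(\rho'')-F^*(\rho)}{\rho''-\rho}.$$

At regular $\rho$, letting $\rho''\downarrow\rho$ shows that $\liminf\mathrm{MMSE}_n(\mathbf w)\ge\Delta^*(\rho)$.

*Step 5: upper bound without a pilot.* Let $\rho'<\rho_1<\rho$. By (10), choose $\mathbf w$ so that $\mathrm{MMSE}_m(\mathbf w)\le\Delta^*(\rho')+\eta$ for $m\ge\rho_1pT$ and large $p$. By (11) and the chain rule, some $m\in[\rho_1pT,n)$ has

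$$I(\mathbf w;y_{m+1}\mid\mathcal X_{m+1},t_{m+1},\mathcal D_m)=O(1/T).$$

Let $P_1$ and $P_0$ be the conditional laws of $y_{m+1}$ with and without $\mathbf w$. The squared difference of their means is at most $\|P_1-P_0\|_1\int y^2d(P_1+P_0)$. By the Cauchy–Schwarz and Pinsker inequalities and $\mathrm Ey^4=O(1)$, its expectation is $O(T^{-1/2})$. That expectation equals $\mathrm{MMSE}_m-\mathrm{MMSE}_m(\mathbf w)$. Hence $\limsup\mathrm{MMSE}_n\le\Delta^*(\rho')+\eta$. Let $\rho'\uparrow\rho$ and $\eta\to0$. ∎

### 6.5 Asymptotics without a supplied pilot

**Proof of Theorem 3:** (i) For the lower bound, draw the factors from (C4). Let $\mathbf w$ be their values on a fine fixed grid of $[0,\ell]$. In each block and mode, apply an orthogonal matrix, depending on $\mathbf w$, that carries these values into the first $O(1)$ coordinates. The rotated curve belongs to $\mathfrak F(\ell,\theta)$ with probability tending to one. Given the factors, the rotated covariates are still standard Gaussian.

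Take any estimator for the class and project its values onto a fixed ball containing all coefficients of the class. Apply it to the rotated data and rotate back. The result uses only $(\mathcal D_n,\mathbf w)$, and its Bayes risk is at most the original maximal risk plus $o(1)$. Theorem 2 gives the lower bound.

For the upper bound, use the focal pilot. Its average $\check{\mathcal A}$ has mean within $\theta+O(\delta^2)$ of a $k_*$-sparse tensor $\mathcal A^0$. By Bernstein's inequality, all entries deviate from their means by $O(\log p/\sqrt p)$, with probability tending to one. Let $\tilde{\mathcal A}$ be the thresholded tensor and $\Omega$ the union of the supports of $\tilde{\mathcal A}$ and $\mathcal A^0$. Then

$$\|\tilde{\mathcal A}-\mathcal A^0\|\le2\|(\check{\mathcal A}-\mathcal A^0)_\Omega\|\le2\theta+O(\delta^2)+o(1).$$

By (C3), the nonzero singular values of each block unfolding of $\mathcal A(\bar t_j)$ tend to the $a_{rs}$. Wedin's perturbation bound therefore gives an $O(\theta+\delta^2)$-pilot. Removing $o(p)$ subjects from a bin does not affect the proof of Theorem 1, whose bounds are uniform over (C3).

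(ii) Let $m=\lceil p^{D/2}\log p\rceil$. Conditioning on the responses shows that an extra batch average equals $\{1+o_p(1)\}\mathcal A(\bar t_j)+O_p(m^{-1/2})\mathcal G$, with $\mathcal G$ standard Gaussian. Write $\mathbf A,\mathbf G,\mathbf G'$ for the unfoldings. Then

$$\|\mathbf G\mathbf G'^\top\|_{\rm op}=O_p(p^{D/2}),\qquad\|\mathbf G\mathbf A^\top\|_{\rm op}=O_p(p^{1/2}).$$

So the matrix of Section 3 is $\mathbf A\mathbf A^\top+o_p(1)$ in operator norm, and it gives a $\theta$-pilot for every $\theta>0$. Theorem 1 applies. The extra subjects can be simulated from the factors at finitely many fixed ages, so Theorem 2 gives the Bayes risk. ∎

**Proof of Proposition 2:** Rotating each block and mode by an independent Haar matrix preserves the law of the factors. Condition on the unrotated factors and the $t_i$. Put $\mathcal A_i=\mathcal A(t_i)$ and $v_i=\sigma^2+\|\mathcal A_i\|^2$, and note that $v_i$ does not depend on the rotations. Given the rotations, Mehler's formula expresses the likelihood ratio as

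$$\prod_i\sum_{m\ge0}\Big(\frac{\|\mathcal A_i\|}{\sqrt{v_i}}\Big)^mH_m\Big(\frac{y_i}{\sqrt{v_i}}\Big)H_m\Big(\frac{\langle\mathcal X_i,\mathcal A_i\rangle}{\|\mathcal A_i\|}\Big),$$

where the $H_m$ are orthonormal Hermite polynomials. Average over the rotations. The part of degree $m$ in the covariates has squared norm

$$\mathrm E\sum_{m_1+\cdots+m_n=m}\ \prod_i\chi_i^{m_i},\qquad\chi_i=\langle\mathcal A_i,\mathcal A_i'\rangle/v_i,$$

where $\mathcal A'$ uses independent rotations.

Now remove the conditioning. The numerator of $\chi_i$ is a fixed linear combination of products of $D$ independent inner products. Each inner product has $L^m$ norm $O(\sqrt{m/p})$ for $m\le p$. The hypothesis implies $M=o(p)$. By Hölder's inequality, the parts of degrees $1,\dots,M$ have expected total squared norm at most

$$\sum_{m=1}^M\binom{n+m-1}m\Big(\frac{Cm}p\Big)^{Dm/2}\le\sum_{m\ge1}\Big(\frac{C'nM^{D/2-1}}{p^{D/2}}\Big)^m=o(1).$$

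The Cauchy–Schwarz inequality, applied conditionally and then on average, completes the proof. ∎

## References

J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborová. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. arXiv:1606.04142, 2016.

J. Barbier, N. Macris, and L. Miolane. The layered structure of tensor estimation and its mutual information. arXiv:1709.10368, 2017.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

Z. Chen, Y. Yang, and F. Yao. Dynamic matrix recovery. *Journal of the American Statistical Association*, 119, 2024.

D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Transactions on Information Theory*, 59, 2013.

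D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

R. Han, R. Willett, and A. R. Zhang. An optimal statistical and computational framework for generalized tensor estimation. *The Annals of Statistics*, 50, 2022.

T. Hastie and R. Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society Series B*, 55, 1993.

Z. Huang, Z. Chen, F. Yao, and Y. Yang. Tensor recovery with heterogeneous mode structures. arXiv:2611.30435, 2026.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Transactions on Information Theory*, 57, 2011.

T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. arXiv:1701.08010, 2017.

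G. Li, W. Fan, and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *Proceedings of the National Academy of Sciences*, 120, 2023.

T. Li, F. Yao, and A. R. Zhang. Functional tensor regression. arXiv:2506.09358, 2025.

Y. Luo and A. R. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. *The Annals of Statistics*, 52, 2024.

C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 2008.

C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. *International Conference on Machine Learning*, 2014.

G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

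E. Richard and A. Montanari. A statistical model for tensor PCA. *Advances in Neural Information Processing Systems*, 2014.

B. Savas and L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra and its Applications*, 438, 2013.

[VCTR] *Varying Coefficient Tensor Regression*. Manuscript; accompanying code at github.com/JasonHe95/VCTR.

A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Transactions on Information Theory*, 60, 2014.

H. Zhou, L. Li, and H. Zhu. Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108, 2013.
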